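# Large deviations and lifetime of the ODE description of stochastic gradient descent in two-layer teacher-student networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In large input dimension $N$, the order parameters of a two-layer network trained by online stochastic gradient descent (SGD) follow a set of ordinary differential equations (ODE). Goldt, Advani, Saxe, Krzakala and Zdeborová bounded the mean error of this description by $C(T)/\sqrt N$ during $NT$ steps. We find the exact exponent of the probability that the description fails, at every scale from just above $N^{-1/2}$ to order one. At order one, it comes from a large deviation principle for the whole trajectory, valid for any fixed number of hidden units, with both layers trained, and for sigmoidal, ReLU and linear activations. The action is explicit. It contains jumps caused by single samples, and omitting them gives the wrong exponent. When the ODE converges to a non-degenerate stable fixed point, we show that the $N^{-1/2}$ bound persists for exponentially many steps, and we determine the exponent of the time at which SGD first departs from the ODE.

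---

The learning curves of two-layer networks in the teacher-student setup can be computed from a closed set of ODE, found by Biehl and Schwarze [2] and by Saad and Solla [3]. Theorem 1.1 of Goldt et al. [1] justifies these equations for bounded, smooth activation functions: at each of the first $NT$ steps, the order parameters are within $C(T)/\sqrt N$ of the ODE in expectation.

That theorem has since been extended in several ways. Veiga et al. [4] and Arnaboldi et al. [5] tracked the dependence on width and learning rate, with an error that grows like $e^{CT}$. Ben Arous, Gheissari and Jagannath [6] obtained ODE and diffusion limits for general summary statistics. Collins-Woodfin et al. [7] allowed general input covariances, and bounded the error by $N^{-a}$, for any $a<1/2$, outside an event of super-polynomially small probability. Gheissari and Jagannath [8] treated non-Gaussian inputs. These theorems cover $O(N)$ or at best $cN\log N$ steps. They determine neither how likely the ODE is to fail nor how long it remains valid.

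Such questions belong to the theory of Freidlin and Wentzell [10]. It has been developed for stochastic approximation [11] and, in the work closest to ours, for SGD in fixed dimension with sub-Gaussian, non-degenerate gradient noise [12,13]. Related recent work concerns large spikes of SGD [14] and uniform-in-time concentration in the mean-field limit [15]. The fixed-dimension results do not apply here. The law of the increments of the order parameters changes with $N$ and degenerates at singular overlap matrices. With label noise, the increments have no finite exponential moment at all.

The **main contributions** of this paper are the following.

*(i)* *We determine the tail of the error of the ODE description*, with the exact constant in the exponent (Theorem 1.1).

*(ii)* *We prove a large deviation principle for the trajectory of the order parameters* (Theorem 2.1). It needs no convexity, stability or non-degeneracy of the gradient noise, and it includes over-parameterised students.

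*(iii)* *We show that single samples contribute at leading order.* For sigmoidal committee machines, a large error $\varepsilon$ has an exponent proportional to $\sqrt\varepsilon$, with an explicit constant. Continuous paths alone would give an exponent at least linear in $\varepsilon$ (Proposition 2.2).

*(iv)* *We find the lifetime of the ODE description* when its solution converges to a non-degenerate stable fixed point (Theorem 3.1). We verify this hypothesis for linear and sigmoidal committee machines (Proposition 3.2).

Several ingredients are classical. Jumps appear in the large deviations of processes with independent increments and exponential tails [16,17]. We use an entropy inequality of Csiszár [18], and our exit-time argument follows the scheme of [10]. Parts (a) and (b) of Theorem 1.1 use standard martingale methods. Part (b) has the form found by Dupuis and Johnson [19] for recursive algorithms, and finite-size fluctuations of these networks were first calculated by Barber, Saad and Sollich [9].

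## 1 Online learning and the error of the ODE description

The teacher has weights $w^*\in\mathbb R^{M\times N}$ and $v^*\in\mathbb R^M$, and the student has weights $w\in\mathbb R^{K\times N}$ and $v\in\mathbb R^K$. An input $x$ produces the local fields $\lambda=wx/\sqrt N$ and $\rho=w^*x/\sqrt N$. The label, the student's output and the residual are

$$y=\sum_n v_n^*g(\rho_n)+\sigma\zeta,\qquad \phi=\sum_k v_kg(\lambda_k),\qquad \Delta=\phi-y .$$

At step $\mu$, SGD draws a fresh pair $(x^\mu,\zeta^\mu)$ and sets

$$w_k^{\mu+1}=w_k^\mu-\frac{\eta_w}{\sqrt N}v_k^\mu g'(\lambda_k^\mu)\Delta^\mu x^\mu,\qquad v_k^{\mu+1}=v_k^\mu-\frac{\eta_v}{N}g(\lambda_k^\mu)\Delta^\mu. \tag{1}$$

Let $d=K+M$, and let $W$ be the $d\times N$ matrix obtained by stacking $w/\sqrt N$ on $w^*/\sqrt N$. The matrix $\Omega=WW^\top$ contains all the overlaps. The *order parameters* are $m=(\Omega,v)$, with norm $\|m\|^2=\|\Omega\|_F^2+|v|^2$. We write $\mathcal M$ for the open convex set on which $\Omega\succ0$.

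Put $h=(\lambda,\rho)$, $z=(h,\zeta)$ and $\ell=|x|^2/N$. Then (1) gives the exact recursion

$$m^{\mu+1}=m^\mu+\frac1N F(v^\mu,z^\mu,\ell^\mu),\qquad F(v,z,\ell)=\big(ah^\top+ha^\top+\ell\,aa^\top,\ b\big). \tag{2}$$

Here $a_k=-\eta_wv_kg'(\lambda_k)\Delta$ and $b_k=-\eta_vg(\lambda_k)\Delta$ for $k\le K$, while $a_k=0$ for $k>K$. We abbreviate $F(v,z)=F(v,z,1)$.

Let $\pi_m$ be the centred Gaussian density on $\mathbb R^{d+1}$ with covariance $\mathrm{diag}(\Omega,1)$, and let $\langle\cdot\rangle$ denote its average. The equations of motion of [1–3] are

$$\frac{\mathrm dm}{\mathrm d\alpha}=f(m)\equiv\int F(v,z)\,\pi_m(z)\,\mathrm dz,\qquad m(0)=m^0. \tag{3}$$

We work under the following assumptions.

**(A1)** The $x^\mu\sim\mathcal N(0,I_N)$ and $\zeta^\mu\sim\mathcal N(0,1)$ are all independent.

**(A2)** The function $g$ is Lipschitz. We write $G$ for the essential range of $g'$ and use a version of $g'$ with values in $G$.

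**(A3)** The initial state $m^0\in\mathcal M$ is deterministic and independent of $N$.

**(A4)** The quantities $K,M,v^*$ and $\sigma,\eta_w,\eta_v\ge0$ are fixed, and $N>d$.

**(A5)** The limits $g'(+\infty)$ and $g'(-\infty)$ exist.

Sigmoidal, ReLU and linear activations satisfy (A2) and (A5). By Lemma A.1, Eq. (3) has a unique solution in $\mathcal M$ for all times. Our object of study is the largest error along a run,

$$\mathcal E_N=\max_{0\le\mu\le NT}\|m^\mu-m(\mu/N)\|.$$

Let $\Gamma(m)$ be the covariance of $F(v,z)$ under $\pi_m$. Along the solution of (3), define $\Xi$ by

$$\dot\Xi=\nabla f\,\Xi+\Xi\,\nabla f^\top+\Gamma,\qquad \Xi(0)=0,$$

and put $\kappa_T=\max_{\alpha\le T}\lambda_{\max}(\Xi(\alpha))$.

**Theorem 1.1.** *Assume (A1)–(A4) and fix $T>0$.*

*(a) There are $C,c>0$, uniform for $m^0$ in compact subsets of $\mathcal M$, such that*

$$\mathbb P(\mathcal E_N>\varepsilon)\le Ce^{-cN\varepsilon^2}\qquad(0<\varepsilon\le1).$$

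*If $g$ is bounded, then also $\mathbb E\,\mathcal E_N\le C/\sqrt N$.*

*(b) If $\kappa_T>0$, $\varepsilon_N\to0$ and $\sqrt N\varepsilon_N\to\infty$, then*

$$\lim_{N\to\infty}\frac{1}{N\varepsilon_N^2}\log\mathbb P(\mathcal E_N>\varepsilon_N)=-\frac1{2\kappa_T}.$$

*(c) Assume also (A5). The non-decreasing function $J_T$ defined in (7) below takes values in $(0,\infty]$. At each of its continuity points, and so for all but countably many $\varepsilon>0$,*

$$\lim_{N\to\infty}\frac1N\log\mathbb P(\mathcal E_N>\varepsilon)=-J_T(\varepsilon).$$

Part (a) also holds for singular $\Omega^0$ whenever $f$ is locally Lipschitz on the closure of $\mathcal M$, a property on which [1] relies as well. It therefore contains the estimate of [1], with the maximum moved inside the expectation. All proofs are in the supplemental material.

## 2 Large deviations of the order parameters

The order parameters can leave the ODE because a long stretch of samples has an atypical distribution, or because one sample is extreme. We describe these two mechanisms by two kinds of *move*.

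**Tilts.** A *control* is a bounded probability density $\nu$ on $\mathbb R^{d+1}$ with finite fourth moments. A tilt with control $\nu$ and duration $t>0$ is a path $\varphi=(\Omega,v):[0,t]\to\mathcal M$ satisfying

$$\dot\varphi=\int F(v,z)\,\nu(z)\,\mathrm dz,\qquad\text{at cost}\quad\int_0^t\mathrm{KL}(\nu\,\|\,\pi_{\varphi(\alpha)})\,\mathrm d\alpha. \tag{4}$$

**Jumps.** A jump takes no time. It represents one sample with $z\approx\sqrt N(u,\omega)$ whose input has squared norm $Nr$ orthogonally to the weights. It is specified by

$$j=(u,\omega,r,\gamma)\in\mathbb R^d\times\mathbb R\times(0,\infty)\times G^d,\qquad \gamma_i=g'(\pm\infty)\ \text{ whenever }\ \pm u_i>0.$$

When $u_i=0$, the slope $\gamma_i\in G$ is free. For $k\le K$, set

$$\hat\Delta=\sum_{i\le K}v_i\gamma_iu_i-\sum_{n\le M}v_n^*\gamma_{K+n}u_{K+n}-\sigma\omega,\qquad \hat a_k=-\eta_wv_k\gamma_k\hat\Delta,\qquad \hat b_k=-\eta_v\gamma_ku_k\hat\Delta,$$

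and let $\hat a_k=0$ for $k>K$. The jump sends $m$ to $m+\hat F(m,j)$ at cost $H(m,j)$, where

$$\hat F(m,j)=\big(\hat au^\top+u\hat a^\top+(r+u^\top\Omega^{-1}u)\,\hat a\hat a^\top,\ \hat b\big), \tag{5}$$

$$H(m,j)=\tfrac12\big(u^\top\Omega^{-1}u+\omega^2\big)+\Lambda(r),\qquad\Lambda(r)=\tfrac12(r-1-\log r). \tag{6}$$

**Scenarios.** A *scenario* $\varphi$ is a finite sequence of consecutive moves with positive total duration. Its *action* $S(\varphi)$ is the sum of their costs. It traces a curve in time and space, with jumps drawn as straight segments. For a curve $\psi$, write $\mathcal E(\psi)=\max_{(\alpha,m)\in\psi}\|m-m(\alpha)\|$. The exponent in Theorem 1.1 is

$$J_T(\varepsilon)=\inf\{S(\varphi):\ \varphi\text{ starts at }m^0,\text{ has duration at most }T,\text{ and }\mathcal E(\varphi)>\varepsilon\}. \tag{7}$$

SGD also traces a curve: the polygon $m^{[n]}$ through the points $(\mu/N,m^\mu)$, $\mu\le n$. We compare curves in the Fréchet distance $\mathsf d$, the infimum of their uniform distance over continuous monotone parametrisations. Curves at distance zero are identified.

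**Theorem 2.1.** *Assume (A1), (A2), (A4) and (A5).*

*(a) Let $\varphi$ be a scenario of duration $t$, and let $\delta>0$. Its initial state has a neighbourhood such that, for all large $N$ and all $m^0$ in that neighbourhood,*

$$\mathbb P\big(\mathsf d(m^{[\lfloor Nt\rfloor]},\varphi)<\delta\big)\ge e^{-N(S(\varphi)+\delta)}.$$

*(b) Fix $T,s,\delta>0$, a compact $\mathcal K_0\subset\mathcal M$ and $A>\max_{\mathcal K_0}\|m\|$. Let $\tau=\lfloor NT\rfloor\wedge\min\{\mu:\|m^\mu\|>A\}$. For all large $N$ and all $m^0\in\mathcal K_0$, with probability at least $1-e^{-Ns}$ there is a scenario $\varphi$ from $m^0$, of duration at most $T$, with*

$$S(\varphi)\le s+\delta,\qquad\mathsf d(m^{[\tau]},\varphi)<\delta.$$

*(c) Suppose that (A3) holds, and that $g$ is bounded or $\eta_v=0$. Then the unstopped curve $m^{[\lfloor NT\rfloor]}$ satisfies the large deviation principle with speed $N$ and good rate function*

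$$I(\psi)=\lim_{\delta\downarrow0}\ \inf\{S(\varphi):\ \varphi\text{ starts at }m^0,\text{ has duration }T,\text{ and }\mathsf d(\varphi,\psi)<\delta\}.$$

**Sigmoidal networks.** For committee machines we can solve (7) asymptotically.

**Proposition 2.2.** *Suppose that $\eta_v=0$, that $g(x)$ and $xg'(x)$ are bounded, and that $\vartheta=\eta_w\sigma|v^0|\max_{\gamma\in G}|\gamma|$ is positive. Then, for every $T>0$,*

$$\lim_{\varepsilon\to\infty}J_T(\varepsilon)/\sqrt\varepsilon=1/\vartheta .$$

*The infimum (7) restricted to scenarios without jumps is at least $c\varepsilon-C$.*

**Discussion.** The limit in Proposition 2.2 is achieved by one sample that combines a large label error with a long input vector. The fluctuations of $|x|^2/N$ affect neither the ODE nor $\kappa_T$, yet they govern the far tail. In particular, the usual action, an integral of a relative entropy along a continuous path, is not the rate function of high-dimensional SGD.

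## 3 Long training times: the lifetime of the ODE description

Let $\mathcal H$ be the linear span of all the values $F(v,z,\ell)$, with $v=v^0$ if $\eta_v=0$. SGD and the ODE remain in $m^0+\mathcal H$, and by Theorem 2.1(a) so do scenarios started there. In this section, balls and neighbourhoods are taken in that affine space. We add one assumption.

**(A6)** The space $\mathcal H$ is non-zero and $m(\alpha)\to m_\infty\in\mathcal M$. On $\mathcal H$, the eigenvalues of $\nabla f(m_\infty)$ have negative real parts and $\Gamma(m_\infty)$ is positive definite.

Let $\mathcal B\subset\mathcal M$ be the basin of attraction of $m_\infty$, and let $\mathbb B(\varepsilon)$ be the closed ball of radius $\varepsilon$ around $m_\infty$. Write $V(\mathcal D)$ for the infimum of the action over scenarios, of any duration, that start at $m_\infty$ and leave the set $\mathcal D$. Define

$$V(\varepsilon)=V(\mathbb B(\varepsilon)),\qquad \bar V=\sup_{\mathcal D\subset\mathcal B\text{ compact}}V(\mathcal D),\qquad \tau_\varepsilon=\min\{\mu:\|m^\mu-m(\mu/N)\|>\varepsilon\}.$$

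**Theorem 3.1.** *Assume (A1)–(A6). Then $\bar V>0$, $V(\varepsilon)>0$ for $\varepsilon>0$, and $V(\varepsilon)\to0$ as $\varepsilon\to0$.*

*(a) For every $0<s<\bar V$,*

$$\max_{0\le\mu\le e^{Ns}}\mathbb E\min\{1,\|m^\mu-m(\mu/N)\|\}\le\frac{C(s)}{\sqrt N}.$$

*If $g$ is bounded and $s$ is small enough, the truncation at $1$ can be removed.*

*(b) If $V(\varepsilon)<\bar V$ and $V$ is continuous at $\varepsilon$, then*

$$\frac1N\log\tau_\varepsilon\longrightarrow V(\varepsilon)\qquad\text{in probability}.$$

*This applies to all but countably many sufficiently small $\varepsilon$.*

**Linear and sigmoidal networks.** We verify (A6) for soft committee machines, where $v_k=v_n^*=1$, $\eta_v=0$ and $\eta=\eta_w>0$.

**Proposition 3.2.** *(a) Let $g(x)=x$, $\sigma>0$ and $\eta K<2$. Then (A6) holds for all $K,M$ and all $m^0\in\mathcal M$.*

*(b) Let $g(x)=\mathrm{erf}(x/\sqrt2)$, $w^*w^{*\top}/N=I_M$, $K\in\{M,M+1\}$ and $\eta K<\pi$. For all small $\sigma>0$, there is an attracting fixed point near the perfectly specialised state, and (A6) holds for every $m^0\in\mathcal M$ in its basin.*

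**Discussion.** The asymptotic generalisation errors of [1] are computed by sending first $N$ and then $\alpha$ to infinity. Under (A6), Theorem 3.1 shows that the resulting fixed point describes a finite network for exponentially many steps.

All our results concern isotropic Gaussian inputs and fixed widths, and we have not ruled out the countable exceptional sets of tolerances. Theorem 3.1 does not cover singular fixed points, such as the denoising solution of [1], in which several hidden units coincide. Theorems 1.1 and 2.1 do apply to those students on every finite horizon.

## References

[1] S. Goldt, M. S. Advani, A. M. Saxe, F. Krzakala and L. Zdeborová. Dynamics of stochastic gradient descent for two-layer neural networks in the teacher-student setup. *NeurIPS*, 2019. arXiv:1906.08632.

[2] M. Biehl and H. Schwarze. Learning by on-line gradient descent. *J. Phys. A* 28:643–656, 1995.

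[3] D. Saad and S. A. Solla. On-line learning in soft committee machines. *Phys. Rev. E* 52:4225–4243, 1995.

[4] R. Veiga, L. Stephan, B. Loureiro, F. Krzakala and L. Zdeborová. Phase diagram of stochastic gradient descent in high-dimensional two-layer neural networks. arXiv:2202.00293.

[5] L. Arnaboldi, L. Stephan, F. Krzakala and B. Loureiro. From high-dimensional & mean-field dynamics to dimensionless ODEs. arXiv:2302.05882.

[6] G. Ben Arous, R. Gheissari and A. Jagannath. High-dimensional limit theorems for SGD: effective dynamics and critical scaling. arXiv:2206.04030.

[7] E. Collins-Woodfin, C. Paquette, E. Paquette and I. Seroussi. Hitting the high-dimensional notes: an ODE for SGD learning dynamics on GLMs and multi-index models. arXiv:2308.08977.

[8] R. Gheissari and A. Jagannath. Universality of high-dimensional scaling limits of stochastic gradient descent. arXiv:2512.13634.

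[9] D. Barber, D. Saad and P. Sollich. Finite-size effects in on-line learning of multilayer neural networks. *Europhys. Lett.* 34:151–156, 1996.

[10] M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 3rd edition, 2012.

[11] P. Dupuis and H. J. Kushner. Stochastic approximation and large deviations: upper bounds and w.p.1 convergence. *SIAM J. Control Optim.* 27, 1989.

[12] W. Azizian, F. Iutzeler, J. Malick and P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. arXiv:2406.09241.

[13] W. Azizian, F. Iutzeler, J. Malick and P. Mertikopoulos. The global convergence time of stochastic gradient descent in non-convex landscapes. arXiv:2503.16398.

[14] B. Gess and D. Heydecker. Large spikes in stochastic gradient descent: a large-deviations view. arXiv:2603.10079.

[15] A. Guillin, B. Nectoux and P. Stos. Uniform-in-time concentration in two-layer neural networks via transportation inequalities. arXiv:2603.01842.

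[16] J. Lynch and J. Sethuraman. Large deviations for processes with independent increments. *Ann. Probab.* 15, 1987.

[17] A. A. Mogulskii. Large deviations for processes with independent increments. *Ann. Probab.* 21, 1993.

[18] I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.* 12, 1984.

[19] P. Dupuis and D. Johnson. Moderate deviations for recursive stochastic algorithms. arXiv:1401.6055.

[20] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 2nd edition, 1998.

---

# SUPPLEMENTAL MATERIAL

Constants $C,c>0$ never depend on $N$ and may change from line to line. We write $\mathbb E_\mu$ for the expectation given the samples drawn before step $\mu$, and we put $n=\lfloor NT\rfloor$.

## A Proof of Theorem 1.1

### A.1 Outline

We first describe one step of SGD. Parts (a) and (b) then follow from a martingale decomposition. Part (c) follows from Theorem 2.1, whose proof in Sec. B uses only Sec. A.2.

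### A.2 The increments of the order parameters

Write $|z|_m^2=h^\top\Omega^{-1}h+\zeta^2$, and define

$$X_\mu=1+|z^\mu|^2_{m^\mu},\qquad r^\mu=\ell^\mu-\frac1N(h^\mu)^\top(\Omega^\mu)^{-1}h^\mu .$$

The function $F$ is a polynomial in $(v,\ell)$ with coefficients of size $O(1+|z|^2)$. Hence, for $m,m'$ in a compact subset of $\mathcal M$ and bounded $\ell$,

$$\begin{gathered}|a|^2+\|F(v,z,\ell)\|\le C(1+|z|^2),\\ \|F(v,z,\ell)-F(v',z,\ell)\|+|\log\pi_m(z)-\log\pi_{m'}(z)|\le C\|m-m'\|(1+|z|^2).\end{gathered} \tag{S1}$$

On such a set, $1+|z^\mu|^2$ is comparable to $X_\mu$. Differentiating the Gaussian density shows that $f$ and $\Gamma$ are smooth on $\mathcal M$.

**Lemma A.1.** *Given the past, with $m^\mu\in\mathcal M$, the variables $z^\mu$ and $r^\mu$ are independent. The first has density $\pi_{m^\mu}$, so that $X_\mu-1\sim\chi^2_{d+1}$. The second has density*

$$c_N\,r^{-d/2-1}e^{-N\Lambda(r)},\qquad c_N\sim\sqrt{N/4\pi}. \tag{S2}$$

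*Moreover $\Omega^{\mu+1}\succeq(r^\mu/\ell^\mu)\,\Omega^\mu$. Thus $(m^\mu)$ is a Markov chain on $\mathcal M$. Jumps preserve $\mathcal M$, and (3) has a unique global solution in $\mathcal M$.*

*Proof.* The squared norm of the projection of $x$ on the row space of $W$ is $h^\top\Omega^{-1}h$. So $Nr^\mu\sim\chi^2_{N-d}$, independently of $z^\mu$, and (S2) follows from Stirling's formula. Completing the square gives

$$ah^\top+ha^\top+\ell aa^\top\succeq-\frac{hh^\top}{\ell}\succeq-\frac{h^\top\Omega^{-1}h}{\ell}\,\Omega .$$

Applied to (2), this yields the bound on $\Omega^{\mu+1}$. Applied to (5), it shows that jumps preserve $\mathcal M$.

For the ODE, averaging the first inequality with $\ell=1$ gives $\dot\Omega\succeq-\Omega$, so $\Omega(\alpha)\succeq e^{-\alpha}\Omega^0$. Next,

$$\frac{\mathrm d}{\mathrm d\alpha}|v|^2=-2\eta_v\langle\phi(\phi-y)\rangle\le\frac{\eta_v}{2}\langle y^2\rangle,$$

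and the right side is constant. For bounded $v$, we have $\|f\|\le C(1+\operatorname{tr}\Omega)$. The solution therefore stays in a compact subset of $\mathcal M$ on each finite interval. ∎

**Lemma A.2.** *If $g$ is bounded and $N$ is large, then $\mathbb E\max_{\mu'\le\mu}\|m^{\mu'}\|^2\le(N+\mu)^C$ for all $\mu$.*

*Proof.* Suppose $N\ge\eta_vK\sup g^2$. Using $\phi=\Delta+y$ in (1),

$$|v^{\mu+1}|^2\le|v^\mu|^2+\frac{\eta_v}N(-\Delta^2-2y\Delta)\le|v^\mu|^2+\frac{\eta_v}Ny^2 .$$

Also $\|W^{\mu+1}-W^\mu\|_F\le C(1+|v^\mu|)^2(1+|\zeta^\mu|)|x^\mu|/N$. Sum both estimates and apply the inequalities of Minkowski and Hölder. ∎

### A.3 Concentration: part (a)

Put $e^\mu=m^\mu-m(\mu/N)$. Choose $\varepsilon_0\le 1$ such that the closed tube of radius $\varepsilon_0$ around $m([0,T])$ lies in $\mathcal M$. Let $\tau$ be the first step with $\|e^\mu\|>\varepsilon_0$. For $\mu<\tau\wedge n$, set

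$$\bar F^\mu=F(v^\mu,z^\mu,\ell^\mu\wedge2),\qquad \xi^\mu=\bar F^\mu-\mathbb E_\mu\bar F^\mu,$$

and set $\xi^\mu=0$ afterwards.

Since $N\ell^\mu\sim\chi^2_N$, we have $\mathbb E(\ell^\mu-1)^4\le C/N^2$. By Cauchy–Schwarz, $\mathbb E_\mu\|\bar F^\mu-F(v^\mu,z^\mu)\|^2\le C/N$. Together with (S1), this gives, for $\mu<\tau\wedge n$,

$$\mathbb E_\mu\bar F^\mu=f(m^\mu)+O(N^{-1/2}),\quad \mathrm{Cov}_\mu\,\xi^\mu=\Gamma(m^\mu)+O(N^{-1/2}),\quad \mathbb E_\mu e^{c\|\xi^\mu\|}\le C. \tag{S3}$$

Outside an event of probability $Ce^{-cN}$, all $\ell^\mu$ with $\mu<n$ are at most $2$. Then, for $\mu<\tau\wedge n$,

$$e^{\mu+1}=e^\mu+\frac1N\big[f(m^\mu)-f(m(\mu/N))+\xi^\mu\big]+O(N^{-3/2}). \tag{S4}$$

Grönwall's lemma gives

$$\max_{\mu\le\tau\wedge n}\|e^\mu\|\le C\max_{\mu\le n}\Big\|\frac1N\sum_{\mu'<\mu}\xi^{\mu'}\Big\|+\frac C{\sqrt N}.$$

By (S3), $\mathbb E_\mu e^{p\cdot\xi^\mu}\le e^{C\|p\|^2}$ for small $p$. Doob's inequality, applied to each coordinate, shows that the maximum on the right exceeds $x\le1$ with probability at most $Ce^{-cNx^2}$. This proves the tail bound for $C/\sqrt N\le\varepsilon\le\varepsilon_0$, and adjusting the constants covers $(0,1]$. All constants are uniform over compact sets of initial states.

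Integration gives $\mathbb E\min\{1,\mathcal E_N\}\le C/\sqrt N$. For bounded $g$, Lemma A.2 and Cauchy–Schwarz give $\mathbb E[\mathcal E_N;\mathcal E_N>1]\le N^Ce^{-cN}$. ∎

This argument used $\Omega\succ0$ only to obtain a Lipschitz drift. If $f$ is locally Lipschitz on the closure of $\mathcal M$, the solution from a singular state exists as a limit of interior solutions, and the same proof applies in that closure. By Gaussian interpolation, this is the case when $g$ has three bounded continuous derivatives.

### A.4 Moderate deviations: part (b)

Repeat the construction with $\varepsilon_N^{2/3}$ in place of $\varepsilon_0$. For $\mu\ge\tau$, now let $\xi^\mu$ be independent centred Gaussians with covariance $\Gamma(m(\mu/N))$. By part (a), the event that $\tau\le n$ or some $\ell^\mu>2$ has probability at most $C\exp(-cN\varepsilon_N^{4/3})$. It is negligible at speed $N\varepsilon_N^2$.

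Let $\dot\Pi=\nabla f(m(\alpha))\Pi$ with $\Pi(0)=I$. Outside the negligible event, linearising (S4) gives

$$e^\mu=\Pi(\mu/N)Y^\mu+O(\varepsilon_N^{4/3}+N^{-1/2}),\qquad Y^\mu=\frac1N\sum_{\mu'<\mu}\Pi\Big(\frac{\mu'+1}N\Big)^{-1}\xi^{\mu'}.$$

The remainder is $o(\varepsilon_N)$. The conditional covariance of $\xi^\mu$ is $\Gamma(m(\mu/N))+o(1)$, uniformly. Expanding the conditional moment generating functions by means of (S3), we obtain, for fixed $t\le T$, $p$ and $\beta\in\mathbb R$,

$$\frac1{N\varepsilon_N^2}\log\mathbb E\exp\big(\beta N\varepsilon_N\,p\cdot\Pi(t)Y^{\lfloor Nt\rfloor}\big)\longrightarrow\frac{\beta^2}2\,p^\top\Xi(t)p. \tag{S5}$$

We use the following case of the Gärtner–Ellis theorem [20, Thm. 2.3.6]. If $b_N\to\infty$ and $b_N^{-1}\log\mathbb Ee^{\beta b_NU_N}\to\kappa\beta^2/2$ for all $\beta$, with $\kappa>0$, then $b_N^{-1}\log\mathbb P(U_N>x)\to-x^2/2\kappa$ for $x>0$. Choose $t$ and a unit vector $p$ attaining $\kappa_T$, take $U_N=p\cdot\Pi(t)Y^{\lfloor Nt\rfloor}/\varepsilon_N$, and let $x\downarrow1$. This proves the lower bound.

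For the upper bound, fix a small $\delta>0$. Take a finite grid $(t_i)$ with $\|\Pi(t)\Pi(t_i)^{-1}\|_{\rm op}\le1+\delta$ on $[t_{i-1},t_i]$, and a finite $\delta$-net of unit vectors. Outside the negligible event and for large $N$, $\mathcal E_N>\varepsilon_N$ implies

$$\max_{\mu\le Nt_i}p\cdot\Pi(t_i)Y^\mu>(1-3\delta)\varepsilon_N$$

for some $i$ and some $p$ in the net. Doob's inequality and (S5), with $\beta=(1-3\delta)/\kappa_T$, bound each of these probabilities by $\exp(-N\varepsilon_N^2[(1-3\delta)^2/2\kappa_T-o(1)])$. Let $\delta\to0$. ∎

### A.5 The exact exponent: part (c)

The functional $\mathcal E$ is Lipschitz for $\mathsf d$, and $\mathcal E(m^{[n]})=\mathcal E_N+O(1/N)$. Applying Theorem 2.1(a) to each scenario in (7) gives

$$\liminf\frac1N\log\mathbb P(\mathcal E_N>\varepsilon)\ge-J_T(\varepsilon).$$

Comparison with part (a) shows that $J_T(\varepsilon)>0$.

Now take $\varepsilon'<\varepsilon$ and $0<s<J_T(\varepsilon')$. Apply Theorem 2.1(b) with $A>\varepsilon+\max_{\alpha\le T}\|m(\alpha)\|$. If $\mathcal E_N>\varepsilon$, then already $\mathcal E(m^{[\tau]})>\varepsilon$. For small $\delta$, every scenario within $\delta$ of $m^{[\tau]}$ then has $\mathcal E>\varepsilon'$, and so has action greater than $s+\delta$. Hence $\mathbb P(\mathcal E_N>\varepsilon)\le e^{-Ns}$ for large $N$. At a continuity point of $J_T$, the two bounds agree. ∎

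## B Proof of Theorem 2.1

### B.1 Outline

The lower bound is a change of measure. For the upper bound, we cut a run into a bounded number of pieces and give each piece a price. The total price exceeds $Ns$ with probability at most about $e^{-Ns}$. We then turn the pieces into a scenario that follows the run and whose action is at most about the total price divided by $N$.

### B.2 The lower bound

Give one step to each jump and $Nt_i+O(1)$ steps to each tilt of duration $t_i$, so that the total is $\lfloor Nt\rfloor$. It suffices to prove the following for a single move and any $\delta>0$: there is $\delta'>0$ such that a chain starting within $\delta'$ of the move follows it within $\delta$ with probability at least $e^{-N(\text{cost}+\delta)}$. Choosing the tolerances from the last move backwards and using the Markov property then proves (a).

*Tilts.* Let $\tilde{\mathbb P}$ be the law of the recursion when the $z^\mu$ are i.i.d. with density $\nu$ and the $r^\mu$ keep their law. Stop the chain when it leaves a compact tube around $\varphi$.

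Since $\nu$ has four moments, $F(v^\mu,z^\mu,\ell^\mu)$ is the sum of $\int F(v^\mu,z)\nu\,\mathrm dz$, a martingale difference of bounded variance, and a term of mean size $O(N^{-1/2})$ coming from $\ell^\mu-1$. The drift is locally Lipschitz. By the inequalities of Doob and Grönwall, for small $\delta'$ we have $\max_\mu\|m^\mu-\varphi(\mu/N)\|\le C\delta'$ with $\tilde{\mathbb P}$-probability tending to one.

The log-likelihood ratio of $\tilde{\mathbb P}$ to $\mathbb P$ is $\sum_\mu\log(\nu/\pi_{m^\mu})(z^\mu)$. By (S1), on the preceding event it is at most

$$\sum_\mu\log\nu(z^\mu)-\sum_\mu\log\pi_{\varphi(\mu/N)}(z^\mu)+C\delta'\sum_\mu(1+|z^\mu|^2).$$

The first sum has i.i.d. integrable terms, because $\nu$ is bounded and has finite variance. The other two have independent terms of bounded variance. So, with $\tilde{\mathbb P}$-probability at least $1/2$, the chain follows the tilt and the log-likelihood ratio is at most $N(\text{cost}+C\delta')$. This event has $\mathbb P$-probability at least $\frac12e^{-N(\text{cost}+C\delta')}$.

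*Jumps.* Require $|r^\mu-r|\le\delta'$ and $|\zeta-\sqrt N\omega|\le1$. If $u_i\ne0$, require $|h_i-\sqrt Nu_i|\le1$. If $u_i=0$, require $h_i$ to lie in a fixed bounded set of positive measure on which $|g'-\gamma_i|<\delta'$; such a set exists because $\gamma_i\in G$.

By Lemma A.1, this event has probability at least $e^{-N(H+C\delta')}$ for large $N$. By (A5), $g(x)=xg'(\pm\infty)+o(|x|)$ as $x\to\pm\infty$. Substitution in (2) shows that the increment on this event is $\hat F+O(\delta')+o(1)$. ∎

### B.3 Confinement to a compact set

We turn to the setting of part (b). Let $\mathcal G$ be the event

$$\sum_{\mu<n}X_\mu\le BN,\qquad\sum_{\mu<n}\Lambda(r^\mu)\le B .$$

**Lemma B.1.** *For $B$ large enough, $\mathbb P(\mathcal G^c)\le\frac12e^{-Ns}$ for all large $N$. On $\mathcal G$, the states $m^0,\dots,m^\tau$ lie in a fixed compact set $\mathcal K\subset\mathcal M$, and*

$$C^{-1}\le r^\mu\le C,\qquad\sum_{\mu<n}(r^\mu-1)^2\le C,\qquad\|m^{\mu+1}-m^\mu\|\le\frac{CX_\mu}N\quad(\mu<\tau). \tag{S6}$$

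*If $g$ is bounded or $\eta_v=0$, then $\tau=n$ on $\mathcal G$ for $A$ large enough.*

*Proof.* Both $(X_\mu)$ and $(r^\mu)$ are i.i.d. sequences. We have $\mathbb Ee^{X_\mu/4}<\infty$ and, by (S2), $\mathbb Ee^{N\Lambda(r^\mu)/2}=c_N/c_{N/2}\to\sqrt2$. Markov's inequality gives $\mathbb P(\mathcal G^c)\le2C^{NT}e^{-BN/4}$ with $C$ independent of $B$. This proves the first claim.

The first two bounds in (S6) hold because $\Lambda$ has compact sublevel sets in $(0,\infty)$, on which $\Lambda(r)\ge c(r-1)^2$. It follows that $\ell^\mu\le C$ and $\ell^\mu/r^\mu\le1+CX_\mu/N$. Lemma A.1 now gives $\Omega^\mu\succeq e^{-CB}\Omega^0$ for all $\mu\le n$.

Before $\tau$ we also have $\|m^\mu\|\le A$, so (S1) gives the last bound in (S6). That bound controls $\|m^\tau\|$ as well, which proves the existence of $\mathcal K$.

Finally, if $g$ is bounded or $\eta_v=0$, each step multiplies $1+|v|$ by at most $1+CX_\mu/N$. So $v$ stays bounded on $\mathcal G$, independently of $A$. Since $|z^\mu|^2\le(1+\operatorname{tr}\Omega^\mu)X_\mu$, the same argument then applies to $1+\operatorname{tr}\Omega$. ∎

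### B.4 Cutting a run into pieces

Fix a small $\theta\in(0,1/2)$. **In Secs. B.4 and B.5, the constants $C$ do not depend on $\theta$**, and $o(1)$ refers to $N\to\infty$ at fixed $\theta$. All estimates are uniform over $m^0\in\mathcal K_0$.

On $\mathcal G$, call a step $\mu<\tau$ an *outlier* if $X_\mu>\theta^2N$. Cut each stretch of consecutive non-outlier steps greedily into *blocks* with $\sum X_\mu\le\theta N$. A *piece* is a block or a single outlier.

There are at most $B/\theta^2$ outliers. Every block except the last of its stretch has $\sum X_\mu\ge\theta N/2$. The number of pieces is therefore at most some $L=L(\theta)$, independent of $N$.

Let piece $i$ start at $m_i=(\Omega_i,v_i)$ and contain $n_i$ steps. Put $\chi_i=N^{-1}\sum_{\mu\in i}X_\mu$. Then $n_i/N\le\chi_i$ and $\sum_i\chi_i\le B$. Within a block, $\chi_i\le\theta$ and $\|m^\mu-m_i\|\le C\theta$.

The sum of $X_\mu^2$ over all blocks is at most $B\theta^2N^2$. Using $|\ell^\mu-1|\le|r^\mu-1|+X_\mu/N$, Cauchy–Schwarz and (S6), we get

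$$\frac1N\sum_{\mu\text{ in blocks}}|\ell^\mu-1|\,X_\mu\le C\theta. \tag{S7}$$

The *price* of an outlier at step $\mu$ is

$$Z_i=\tfrac12|z^\mu|^2_{m_i}+N\Lambda(r^\mu).$$

For a block, form the vector

$$Y_i=\sum_{\mu\in i}\big(F(v_i,z^\mu),\,1+|z^\mu|^2\big),\qquad\|Y_i\|\le CN\chi_i .$$

Let $\square_i$ be the half-open unit lattice cube containing $Y_i$. Let $p_i$ be the probability that the same sum, formed from $n_i$ independent samples of $\pi_{m_i}$, falls in $\square_i$. All the $\pi_m$ are equivalent, so $p_i>0$ almost surely. The price of the block is $Z_i=-\log p_i$.

**Lemma B.2.** *For large $N$, $\ \mathbb P\big(\mathcal G,\ \sum_iZ_i>N(s+C\theta)\big)\le\frac12e^{-Ns}$.*

*Proof.* The lengths and types of the pieces form a *pattern*, and there are at most $(2n+1)^L$ patterns. Fix one. Its cut points are deterministic, so it defines $m_i$, $Y_i$ and $Z_i$ on the whole probability space. For a block, set

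$$U_i=\mathbf 1\{\|Y_i\|\le CN\}\;e^{Z_i}\prod_{\mu\in i}\frac{\pi_{m_i}(z^\mu)}{\pi_{m^\mu}(z^\mu)}.$$

The product is the likelihood ratio that makes the $z^\mu$ of the block i.i.d. with density $\pi_{m_i}$. Under that law, each cube of positive probability contributes exactly $1$ to the expectation of $e^{Z_i}=1/p_i$. Only polynomially many cubes meet $\{\|Y\|\le CN\}$. So the expectation of $U_i$, given the samples before the block, is at most $N^C$.

For an outlier, set $U_i=\mathbf 1\{X_\mu\le BN,\ C^{-1}\le r^\mu\le C\}\,e^{Z_i}$. The factor $e^{Z_i}$ cancels the exponentials in the two densities of Lemma A.1. The conditional expectation is again at most $N^C$.

By successive conditioning, $\mathbb E\prod_iU_i\le N^{CL}$. When $\mathcal G$ holds and the pattern is the actual one, all indicators equal one. Moreover (S1) gives $|\log(\pi_{m_i}/\pi_{m^\mu})(z^\mu)|\le C\theta X_\mu$ inside blocks, and hence $e^{\sum Z_i}\le e^{C\theta N}\prod_iU_i$. Summing over patterns,

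$$\mathbb E\big[e^{\sum_iZ_i};\mathcal G\big]\le(2n+1)^LN^{CL}e^{C\theta N}.$$

Markov's inequality completes the proof. ∎

### B.5 From pieces to moves

**Lemma B.3.** *For small $\theta$ and large $N$, almost surely on $\mathcal G$ there is a scenario $\varphi$ from $m^0$, of duration $\tau/N$, with*

$$\mathsf d(m^{[\tau]},\varphi)\le C\theta,\qquad S(\varphi)\le\frac1N\sum_iZ_i+C\theta .$$

*Proof.* *Blocks become tilts.* Condition $\pi_{m_i}^{\otimes n_i}$ on the event that defines $p_i$. The resulting law is exchangeable; let $\nu_i$ be its one-sample marginal. Since $\nu_i\le\pi_{m_i}/p_i$, it is a control.

The conditioned law has relative entropy $Z_i$ with respect to the product measure. This is at least the sum of the relative entropies of its marginals, which is Csiszár's argument [18]. The conditional mean of the sum lies in the closure of $\square_i$. With $t_i=n_i/N$, these facts give

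$$t_i\,\mathrm{KL}(\nu_i\|\pi_{m_i})\le\frac{Z_i}N,\qquad t_i\int(1+|z|^2)\,\nu_i\,\mathrm dz\le C\chi_i, \tag{S8}$$

and $t_i\int F(v_i,z)\nu_i\,\mathrm dz=N^{-1}\sum_{\mu\in i}F(v_i,z^\mu)+O(1/N)$. Comparing with (2) by means of (S1),

$$\Big\|m_{i+1}-m_i-t_i\int F(v_i,z)\,\nu_i\,\mathrm dz\Big\|\le C\Big(\theta\chi_i+\frac1N+\frac1N\sum_{\mu\in i}|\ell^\mu-1|X_\mu\Big). \tag{S9}$$

We assign to the block the tilt with control $\nu_i$ and duration $t_i$.

*Outliers become jumps.* Take $\omega=\zeta^\mu/\sqrt N$ and $r=r^\mu$. If $|h_k^\mu|\le N^{1/4}$, take $u_k=0$ and $\gamma_k=g'(h_k^\mu)$. Otherwise take $u_k=h_k^\mu/\sqrt N$ and $\gamma_k=g'(\pm\infty)$, according to the sign. This defines a jump $j_i$. Since $|z^\mu|\le C\sqrt N$, (A5) gives, uniformly,

$$h^\mu/\sqrt N=u+o(1),\qquad g'(h_k^\mu)=\gamma_k+o(1),\qquad g(h_k^\mu)/\sqrt N=\gamma_ku_k+o(1).$$

Therefore

$$m_{i+1}-m_i=\hat F(m_i,j_i)+o(1),\qquad H(m_i,j_i)=Z_i/N+o(1). \tag{S10}$$

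Fix a compact neighbourhood $\mathcal K'\subset\mathcal M$ of $\mathcal K$. Since $|u|^2+\omega^2\le C\chi_i$, both $\hat F(\cdot,j_i)$ and $H(\cdot,j_i)$ are $C\chi_i$-Lipschitz on $\mathcal K'$.

*The scenario follows the run.* Perform the moves in order, starting from $m^0$. Let $\varphi_i$ be the state before move $i$, and put $e_i=\|\varphi_i-m_i\|$.

While it stays in $\mathcal K'$, tilt $i$ travels at most $C\chi_i\le C\theta$, by (S1) and (S8). Its increment therefore differs from $t_i\int F(v_i,z)\nu_i\,\mathrm dz$ by at most $C\chi_i(e_i+\theta)$. Combining this with (S7), (S9) and (S10), both kinds of move satisfy

$$e_{i+1}\le(1+C\chi_i)\,e_i+\beta_i,\qquad\sum_i\beta_i\le C\theta+o(1).$$

Since $\sum\chi_i\le B$, it follows that $e_i\le e^{CB}\sum\beta_i\le C\theta$. For small $\theta$, induction on $i$ shows that the scenario never leaves $\mathcal K'$, so these estimates hold throughout.

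The clock of the scenario lags behind that of the run by at most $L/N$. During a block, both curves are within $C\theta$ of the block's starting point. During an outlier, both are segments, and their endpoints are within $C\theta$ of each other. This bounds $\mathsf d$.

By (S1), (S8) and (S10), move $i$ costs at most $Z_i/N+C\theta\chi_i+o(1)$. Summing bounds the action. Finally, we make up the time lag with one more tilt, with a standard Gaussian control. This changes the distance and the action by $o(1)$. ∎

### B.6 Completing the proof

Part (b) follows from Lemmas B.1–B.3 with $\theta$ small in terms of $\delta$.

For (c), take $A$ so large that $\tau=n$ on $\mathcal G$, and lengthen the final tilt by less than $1/N$ so that the duration is $T$. Part (a) gives the lower bound for open sets. By part (b), if $s<I(\psi)$, a small ball around $\psi$ has probability at most $e^{-Ns}$ for large $N$. This gives the upper bound for compact sets.

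On $\mathcal G$, the polygon lies in $[0,T]\times\operatorname{conv}\mathcal K$ and has length at most $T+CB$. Such curves form a compact set by the Arzelà–Ascoli theorem, so the laws are exponentially tight. For an exponentially tight family, the upper bound extends from compact to closed sets, and the lower bound implies that the rate function is good [20, Lemma 1.2.18]. ∎

## C Calculation of the far tail: proof of Proposition 2.2

For the upper bound, make one jump at time zero, followed by an arbitrarily short tilt. Take $u=0$, slopes $\gamma_k$ of maximal modulus, and $\omega^2=r\ge1$. The jump has size $\vartheta^2r^2$ and costs at most $r$. Hence $J_T(\varepsilon)\le\sqrt\varepsilon/\vartheta$ for large $\varepsilon$.

For the lower bound, we follow $\operatorname{tr}\Omega$. The hypotheses give $|2a\cdot h|+|a|^2\le C(1+\zeta^2)$. The entropy inequality gives $\frac14\int\zeta^2\nu\,\mathrm dz\le\mathrm{KL}(\nu\|\pi_m)+\log\sqrt2$. So all the tilts of a scenario together increase the trace by at most $C(T+S)$.

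Since $g'(\pm\infty)=0$, every jump has $\gamma_iu_i=0$ for all $i$. Hence $\hat\Delta=-\sigma\omega$ and $\hat a\cdot u=0$. With $\ell=r+u^\top\Omega^{-1}u$, the jump increases the trace by at most $\vartheta^2\ell\omega^2$. Its cost satisfies $2H\ge\omega^2+2\Lambda(\ell)$, because $r\le\ell$.

For $\delta\in(0,1)$, we have $2\Lambda(\ell)\ge(1-\delta)\ell-C_\delta$. Therefore

$$(1-\delta)\,\ell\omega^2\le\omega^2(2H-\omega^2)+C_\delta\omega^2\le H^2+2C_\delta H.$$

Sum over the jumps, and use $\sum H^2\le S^2$ and $\|\Omega\|_F\le\operatorname{tr}\Omega$. This gives

$$\mathcal E(\varphi)\le C_\delta(1+S)+\frac{\vartheta^2S^2}{1-\delta}.$$

Hence $\liminf J_T(\varepsilon)/\sqrt\varepsilon\ge\sqrt{1-\delta}/\vartheta$, and we let $\delta\to0$. Without jumps, the same argument gives $\mathcal E(\varphi)\le C(1+S)$. ∎

## D Proof of Theorem 3.1

### D.1 Behaviour near the fixed point

Let $\Phi_t$ be the flow of (3). By (A6), it contracts exponentially near $m_\infty$ in a suitable quadratic norm. A compact subset of $\mathcal B$ enters that neighbourhood in bounded time. On such a set, $\Phi_t\to m_\infty$ uniformly and the Lipschitz constant of $\Phi_t$ tends to zero.

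**Lemma D.1.** *For every $\delta>0$, all states sufficiently close to $m_\infty$ can be reached from $m_\infty$ with action at most $\delta$. Moreover $V(\varepsilon)>0$ for every $\varepsilon>0$.*

*Proof.* Truncate $F(v_\infty,\cdot)$ at a high level and centre it under $\pi_{m_\infty}$. This gives a bounded $\mathcal H$-valued function $\psi$ such that $\langle F\psi^\top\rangle$ is close to $\Gamma(m_\infty)$, and hence invertible on $\mathcal H$.

For small $p\in\mathcal H$, use the control $(1+p\cdot\psi)\pi_{m_\infty}$ for a time $t$. At $p=0$, the tilt stays at $m_\infty$. The derivative of its endpoint in $p$ at zero is $t\langle F\psi^\top\rangle+O(t^2)$, which is invertible for a small fixed $t$. Its cost tends to zero with $p$. The inverse function theorem gives the first claim.

For the second, choose a small $\varrho$ and an integer $t_0$ such that orbits from $\mathbb B(\varrho)$ stay in $\mathbb B(\varepsilon/2)$ and lie in $\mathbb B(\varrho/2)$ at time $t_0$. Apply Theorem 1.1(a) on successive periods of $Nt_0$ steps. The chain started at $m_\infty$ leaves $\mathbb B(\varepsilon)$ within $Nt$ steps with probability at most $C(1+t)e^{-cN}$, where $c$ does not depend on $t$. By Theorem 2.1(a), every scenario from $m_\infty$ that leaves $\mathbb B(\varepsilon)$ has action at least $c$. ∎

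Lemma D.1 proves the assertions about $V$ and $\bar V$ in the theorem.

**Lemma D.2.** *Let $\mathcal D\subset\mathcal B$ be compact, let $\mathcal D'\subset\mathcal B$ be a compact neighbourhood of $\mathcal D$, and let $0<s<V(\mathcal D)$. There is $\varrho>0$ such that the chain started anywhere in $\mathbb B(\varrho)$ stays in $\mathcal D'$ for $e^{Ns}$ steps, with probability at least $1-Ce^{-cN}$.*

*Proof.* Take $s<s'<s''<V(\mathcal D)$. By Lemma D.1, for small $\varrho$ every scenario that starts in $\mathbb B(\varrho)$ and leaves $\mathcal D$ has action greater than $s''$.

Choose an integer $t_0$ with $\Phi_{t_0}(\mathcal D')\subset\mathbb B(\varrho/2)$. By Theorem 1.1(a) and the Markov property, the chain started in $\mathbb B(\varrho)$ spends the next $kNt_0$ steps in $\mathcal D'\setminus\mathbb B(\varrho)$ with probability at most $(Ce^{-cN})^k$. Fix $k$ so that this is at most $e^{-Ns'}$ for large $N$.

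Points outside $\mathcal D'$ are a fixed distance from $\mathcal D$. So, by Theorem 2.1(b), the chain started in $\mathbb B(\varrho)$ leaves $\mathcal D'$ within $kNt_0$ steps with probability at most $e^{-Ns'}$.

If the chain leaves $\mathcal D'$, one of these two events follows its last visit to $\mathbb B(\varrho)$ before the exit. A union bound over the time of that visit gives a probability of at most $2(e^{Ns}+1)e^{-Ns'}$. ∎

### D.2 The error at exponential times: part (a)

Choose a compact $\mathcal D\subset\mathcal B$ that contains the whole orbit $m([0,\infty))$ and has $V(\mathcal D)>s$. Let $\mathcal D'$ and $\varrho$ be as in Lemma D.2. By Theorem 1.1(a), the chain reaches $\mathbb B(\varrho)$ in $O(N)$ steps without leaving $\mathcal D'$, except with probability $Ce^{-cN}$. Hence

$$\mathbb P\big(m^\mu\notin\mathcal D'\text{ for some }\mu\le e^{Ns}\big)\le Ce^{-cN}. \tag{S11}$$

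Choose an integer $t_1$ such that $\Phi_{t_1}$ is $\frac12$-Lipschitz on $\mathcal D'$. Put

$$u_\mu=\mathbb E\big[\|m^\mu-m(\mu/N)\|;\ m^0,\dots,m^\mu\in\mathcal D'\big].$$

Compare $m^{\mu+Nt_1}$ with $\Phi_{t_1}(m^\mu)$, using Theorem 1.1(a) conditionally on $m^\mu$. Since $\mathcal D'$ is bounded, this gives

$$u_{\mu+Nt_1}\le\tfrac12u_\mu+C/\sqrt N.$$

Also $u_\mu\le C/\sqrt N$ for $\mu\le Nt_1$. So $\sup_\mu u_\mu\le C/\sqrt N$, and (S11) gives the truncated bound.

If $g$ is bounded, fix (S11) for one value $s_0$. For $s\le s_0$, Lemma A.2 and Cauchy–Schwarz bound the contribution of the exceptional event by $(N+e^{Ns})^Ce^{-cN/2}$. This is exponentially small when $s$ is small. ∎

### D.3 The first departure: part (b)

*Lower bound.* Let $0<s<V(\varepsilon)$. By continuity, there are $\varepsilon'<\varepsilon''<\varepsilon$ with $V(\varepsilon')>s$. Choose a compact $\mathcal D_0\subset\mathcal B$ with $V(\mathcal D_0)>s$. The set $\mathcal D=\mathcal D_0\cap\mathbb B(\varepsilon')$ satisfies $V(\mathcal D)=\min\{V(\mathcal D_0),V(\varepsilon')\}>s$. Apply Lemma D.2 with $\mathcal D'\subset\mathbb B(\varepsilon'')$.

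Fix an integer $t$ such that $\|m(\alpha)-m_\infty\|<\min\{\varrho/2,\varepsilon-\varepsilon''\}$ for all $\alpha\ge t$. With probability tending to one, Theorem 1.1(a) gives $\tau_\varepsilon>Nt$ and $m^{Nt}\in\mathbb B(\varrho)$. Lemma D.2 then gives $\tau_\varepsilon>e^{Ns}$.

*Upper bound.* Let $V(\varepsilon)<s'<s<\bar V$, and take $\mathcal D'$ as in (S11). For some $\delta>0$, a scenario from $m_\infty$ with action less than $s'$ leaves $\mathbb B(\varepsilon+2\delta)$.

From any point of $\mathcal D'$, the chain enters a prescribed neighbourhood of $m_\infty$ in $O(N)$ steps with probability at least $1/2$. By Theorem 2.1(a), it then leaves $\mathbb B(\varepsilon+\delta)$ in $O(N)$ further steps with probability at least $e^{-Ns'}$. After a fixed time, $\|m(\alpha)-m_\infty\|<\delta$, so such an excursion produces an error greater than $\varepsilon$. Repeating these attempts,

$$\mathbb P(\tau_\varepsilon>e^{Ns})\le Ce^{-cN}+\big(1-\tfrac12e^{-Ns'}\big)^{\lfloor e^{Ns}/CN\rfloor}\longrightarrow0. \qquad∎$$

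## E Stable fixed points of soft committee machines: proof of Proposition 3.2

### E.1 Non-degeneracy of the noise

In both cases $\sigma>0$, $\eta_v=0$, and $a=\Delta\,\tilde a(h)$ with $\tilde a$ continuous. Let $m_\infty\in\mathcal M$ be a fixed point. Suppose that $P\in\mathcal H$ is such that $P\cdot F(v,z)$ has zero variance under $\pi_{m_\infty}$. This continuous function then equals its mean $P\cdot f(m_\infty)=0$ everywhere. Now

$$P\cdot F(v,z,\ell)=2\Delta\,\tilde a^\top Ph+\ell\Delta^2\,\tilde a^\top P\tilde a .$$

At fixed $h$, the residual $\Delta$ takes every real value as $\zeta$ varies, so both coefficients vanish. Thus $P\perp\mathcal H$, and $P=0$. It remains to find a linearly stable fixed point in $\mathcal M$.

### E.2 Linear networks

Let $e=(\mathbf 1_K,0)$ and $\beta=(\mathbf 1_K,-\mathbf 1_M)$, so that $\Delta=\beta\cdot h-\sigma\zeta$ and $a=-\eta\Delta e$. The space $\mathcal H$ is contained in $\{ex^\top+xe^\top:x\in\mathbb R^d\}$. On this space, the map $P\mapsto P\beta$ is injective, because $e\cdot\beta=K\neq0$. It therefore suffices to follow $p=\Omega\beta$. With $q=\beta\cdot p$, Eq. (3) gives

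$$\dot p=-\eta(Kp+qe)+\eta^2K(q+\sigma^2)\,e,\qquad\dot q=-\eta K(2-\eta K)\,q+\eta^2K^2\sigma^2 .$$

This affine system has eigenvalues $-\eta K$ and $-\eta K(2-\eta K)$, both negative. It converges to $q_\infty=\eta K\sigma^2/(2-\eta K)>0$ and $p_\infty=q_\infty e/K$.

The quadratic form $\Omega$ is conserved on $e^\perp$, where it is positive definite. At the limit, $\beta$ is $\Omega_\infty$-orthogonal to $e^\perp$, and $\beta^\top\Omega_\infty\beta=q_\infty>0$. Since $\beta\notin e^\perp$, we conclude that $\Omega_\infty\succ0$. ∎

### E.3 Sigmoidal networks

Put $\bar\lambda_k=\rho_k$ for $k\le M$, and $\bar\lambda_{M+1}=0$ if $K=M+1$. Let $\xi=\lambda-\bar\lambda$. The matrices $A=\langle\xi\rho^\top\rangle$ and $B=\langle\xi\xi^\top\rangle$ are affine coordinates for the overlaps, and $\Omega\succ0$ exactly when $B\succ AA^\top$. Keeping only the student components of $a$, Eq. (3) reads

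$$\dot A=\langle a\rho^\top\rangle,\qquad\dot B=\langle a\xi^\top+\xi a^\top+aa^\top\rangle .$$

The explicit Gaussian integrals for the error function [2,3], collected in the supplement of [1], show that this vector field is analytic near $(A,B)=0$.

First let $\sigma=0$, and put $\psi_k=g'(\bar\lambda_k)=\sqrt{2/\pi}\,e^{-\bar\lambda_k^2/2}$. Then $a=-\eta\psi\psi^\top\xi+O(|\xi|^2)$. Along $B=AA^\top$, where $\xi=A\rho$,

$$\dot A=-\eta\langle\psi\psi^\top A\rho\rho^\top\rangle+O(\|A\|^2),\qquad\dot B=O(\|A\|^2).$$

Along $A=0$, where $\xi$ is independent of $\rho$, we have $\dot B=\mathcal LB+o(\|B\|)$ with

$$\mathcal LB=-\eta(\Sigma B+B\Sigma)+\eta^2\langle(\psi^\top B\psi)\,\psi\psi^\top\rangle,\qquad\Sigma=\langle\psi\psi^\top\rangle.$$

The Jacobian at the origin is thus block triangular, and both diagonal blocks are self-adjoint.

On a ray $t\rho$ with the $|\rho_n|$ distinct and non-zero, the $\psi_k$ are linearly independent functions of $t$. Hence $\Sigma\succ0$, and $\psi^\top A\rho\equiv0$ forces $A=0$. The quadratic form of the first block, $-\eta\langle(\psi^\top A\rho)^2\rangle$, is therefore negative definite. Since $|\psi|^2\le2K/\pi$, the second block satisfies

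$$B\cdot\mathcal LB=-2\eta\langle|B\psi|^2\rangle+\eta^2\langle(\psi^\top B\psi)^2\rangle\le-2\eta\Big(1-\frac{\eta K}\pi\Big)\langle|B\psi|^2\rangle,$$

so it is negative definite too.

Label noise adds $\sigma^2\eta^2\langle g'(\lambda)g'(\lambda)^\top\rangle$ to $\dot B$. For small $\sigma$, the implicit function theorem gives a linearly stable fixed point with

$$A=O(\sigma^2),\qquad B=\sigma^2B_1+O(\sigma^4),\qquad B_1=\eta^2\int_0^\infty e^{t\mathcal L}\Sigma\,\mathrm dt .$$

Each of the two terms of $\mathcal L$ generates a semigroup that preserves positive semidefinite matrices. By the Lie product formula, so does $\mathcal L$. Since $\Sigma\succ0$, it follows that $B_1\succ0$. Hence $B\succ AA^\top$ for small $\sigma>0$, and the fixed point lies in $\mathcal M$. Its Jacobian leaves $\mathcal H$ invariant, because $f$ takes values in $\mathcal H$. Together with Sec. E.1, this proves (A6). ∎
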